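\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quantile Adaptive Search with Single Observations and the Optimal Cost of Reaching a Quantile with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pure Adaptive Search reaches the best $\delta$-fraction of a feasible region in about $D=\ln(1/\delta)$ iterations, whatever the dimension, but it presumes a way to sample from level sets. We determine what this goal costs an algorithm that has only noisy function values. For every convex objective, on every convex body and for every log-concave sampling distribution, $D^2$ evaluations suffice at fixed relative accuracy, up to factors polylogarithmic in $D$, the dimension and the range of the objective. The exponent two is optimal for every such distribution of dimension at least $D$. In the worst case it is optimal even without noise. The search takes one observation per point and uses replications only to verify candidates. The analysis rests on a covering theorem: subsets of probability $\delta$ can have their barycenters at a distance of order $D$ from the mean, but only in a few directions, which can be listed in advance.
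\end{abstract}

\section{Introduction}

The finite-time theory of adaptive random search measures progress by volume. If a target level set occupies a fraction $\delta$ of the feasible region, pure random search needs about $1/\delta$ evaluations to find it. Pure Adaptive Search (PAS) and Hesitant Adaptive Search (HAS) need a number of iterations proportional to $D=\ln(1/\delta)$ \cite{BW,ZS}. The dimension $n$ enters only when $D$ is replaced by its worst-case value for a Lipschitz function. In many settings $D$ is far smaller than $n$. In ordinal optimization \cite{Ho}, for example, a point in the best millionth of the region has $D<14$ in any dimension.

Linz and Zabinsky \cite{LZ} extended this theory to noisy objectives with two frameworks, Hesitant Adaptive Search with Estimation (HAS-E) and Quantile Adaptive Search with Estimation (QAS-E). Their bound multiplies $D$ by a number of replications of order $n^2$, and so is cubic in the dimension in the worst case. They argued that effort should go to new points rather than to replications, and they proposed single observation methods \cite{SOSA} as a next step. Like PAS, their frameworks take an improving sampler as given. This leaves a basic question. How many noisy evaluations does it take to reach the $\delta$-quantile when no such sampler is provided?

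Some structure is necessary, since a target hidden in an otherwise constant function costs order $1/\delta$. For convex objectives, random walks implement adaptive search at a cost polynomial in $n$ \cite{Belloni,BV}, and bandit methods give sharper rates \cite{FKM,Fokkema}. For bounded convex functions on an arbitrary convex body, Obozov, Dvinskikh and Gasnikov \cite{ODG} recently obtained accuracy $\epsilon$ with $\min\{O(n^2/\epsilon^4),\tilde O(n^{2.71}/\epsilon^2)\}$ noisy evaluations. The first rate is optimal for $\epsilon\ge n^{-1/4}$ \cite{ODG,RH}. These bounds all grow polynomially with $n$. Methods that avoid such growth typically assume that few variables or directions matter \cite{CMO,Wang}.

This paper answers the question for convex objectives, at fixed relative accuracy and up to logarithmic factors. We describe an algorithm, Quantile Adaptive Search with Single Observations (QAS-S). The main result, Theorem~\ref{thm:main}, shows that it comes within $\epsilon$ of the $\delta$-quantile after
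\[
\tilde O\!\left(D^2\cdot\frac{\Delta^2}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\right)
\]
evaluations. Here $\sigma^2$ is the noise variance and $\Delta$ bounds the gap between the $3/4$-quantile and the $\delta$-quantile. The dimension appears only in logarithms, and no smoothness or sparsity is assumed. Thus $n$ can be replaced by $D$ in the optimal rate $n^2/\epsilon^4$, on every convex body. Theorem~\ref{thm:lower} shows that $D^2$ cannot be improved for any log-concave distribution of dimension at least $D$. It also shows that exact evaluations do not lower this exponent in the worst case. Corollary~\ref{cor:multi} extends the upper bound to multimodal perturbations of convex functions.

\section{Preliminaries}

We study the problem
\begin{equation}
\min_{x\in S} f(x), \tag{$P$}
\end{equation}
where $S\subset\R^n$ is a convex body, and $f(x)=E[g(x,\chi)]$ is available only through the noisy function $g$. Evaluations must be made in $S$. Let $\zeta$ be a known log-concave probability distribution with support $S$, for instance the uniform distribution. The $\delta$-quantile of $f$ is
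\[
y_\delta=\inf\{y:\zeta(f\le y)\ge\delta\}.
\]
We count evaluations. Computations that involve only $S$ and $\zeta$ are not charged.

For comparison, we recall the result of \cite{LZ}. With uniform $\zeta$ and a target level set of relative volume $\delta$, the expected number of evaluations of HAS-E or QAS-E is at most
\begin{equation}\label{eq:hase}
(\text{replications per point})\cdot(1+D/\gamma).
\end{equation}
Here $\gamma$ is an effective probability of improvement, and the number of replications is of order $n^2$ when the other parameters are held fixed.

After an affine change of variables, we assume that $\zeta$ is isotropic, that is, it has mean zero and identity covariance. We write $\Ball$ for the Euclidean unit ball and $Z$ for a standard Gaussian vector. The letters $C$ and $c$ denote positive universal constants, and $\lambda=\ln(n+1)$. A gauge is a finite, nonnegative, positively homogeneous convex function. We write $W\preceq W'$ if $E\Phi(W)\le E\Phi(W')$ for every convex $\Phi$.

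Besides Pr\'ekopa's theorem and Gaussian concentration, we use three known facts about a log-concave random vector $X$ in $\R^d$, $d\le n$, with mean zero and covariance $\Sigma$.

\begin{enumerate}[(F1)]
\item For every gauge $\mathcal N$,
\[
(C\lambda)^{-1}E\,\mathcal N(\Sigma^{1/2}Z)\le E\,\mathcal N(X)\le C\lambda\, E\,\mathcal N(\Sigma^{1/2}Z).
\]
The upper bound is due to Eldan and Lehec \cite{EL}, and the lower bound to Bizeul and Klartag. See \cite[Theorem 1.5 and Corollary 1.6]{BK} for this form.
\item The density of $X$ is at most $C^d(\det\Sigma)^{-1/2}$. This is the slicing theorem of Klartag and Lehec \cite{KL}.
\item If $\Sigma=I$, every convex set of probability at least $3/4$ contains $\frac1{10}\Ball$. Indeed, each one-dimensional marginal is positive with probability at least $1/e$ and has density at most one \cite{LV}. It therefore exceeds $1/10$ with probability greater than $1/4$.
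\end{enumerate}

\section{Level Search with Single Observations (LS-S)}

We first construct a procedure that searches for points near or below a given level. We make the following assumptions, in which $\delta,\Delta,B$ and $\sigma$ are known and $y$ is not.

\begin{assumption}\label{as}\
\begin{enumerate}[(i)]
\item The function $f$ is convex on $S$.
\item The observations are $g(x,\chi)=f(x)+\chi$. The errors $\chi$ are independent and identically distributed, with mean zero and variance at most $\sigma^2$. Their distribution need not be known.
\item For some number $y$,
\[
\zeta(f\le y)\ge\delta,\qquad \zeta(f\le y+\Delta)\ge 3/4,\qquad f\le y+B\ \text{ on } S.
\]
\item The accuracy $\epsilon>0$ and the other scales satisfy $\max\{\epsilon,\sigma\}\le\Delta\le B$.
\end{enumerate}
\end{assumption}

The intended choice is $y=y_\delta$. The range $B$ will enter only through its logarithm. Decreasing $\delta$ preserves the assumption, so we round $D=\ln(1/\delta)$ up to a power of two, $D=2^J$ with $J\ge1$.

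The search aims at the barycenter of the target level set. To describe where this point can be, let
\[
\mathcal I(z)=\sup_{w}\Big\{\ip wz-\ln\int e^{\ip wx}\,d\zeta(x)\Big\},\qquad
\mathcal Z_p=\{z\in\operatorname{int}S:\mathcal I(z)\le p\}.
\]
By Jensen's inequality, the barycenter of any set of probability at least $e^{-p}$ lies in $\mathcal Z_p$. Since $\mathcal I$ is convex and $\mathcal I(0)=0$,
\begin{equation}\label{eq:scale}
t\,\mathcal Z_p\subset\mathcal Z_{tp}\qquad(0\le t\le1).
\end{equation}

For the uniform distribution on a box or an ellipsoid, $\mathcal Z_D$ has radius $O(\sqrt D)$. On a simplex its radius can be of order $D$. An analysis based on the radius alone then gives $D^4$ evaluations. Theorem~\ref{thm:cover} removes this loss by showing that the distant part of $\mathcal Z_D$ is always small.

\begin{theorem}\label{thm:cover}
Let $L=C\ln^2(2nD)$. There are finite sets $A_0,\dots,A_J\subset\R^n$, depending only on $\zeta$ and $D$, with
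\[
\ln|A_j|\le L\,2^j,\qquad \max_{a\in A_j}|a|\le L\,D\,2^{-j/2},
\]
such that every $z\in\mathcal Z_D$ can be written as
\[
z=a_0+\dots+a_J+u,\qquad a_j\in A_j,\quad |u|\le L\sqrt D .
\]
\end{theorem}

\noindent\textbf{Proof:} Given in Appendix~\ref{app:A}.
\medskip

The sets $\mathcal Z_p$ are closely related to centroid bodies \cite{LW}, whose covering numbers are studied in \cite{MMP}. What we need here is a cover by balls of radius about $\sqrt p$ whose log-cardinality is about $p$, however large $n$ is.

The algorithm learns each $a_j$ by exponential weights and learns $u$ by small random steps. Fix a failure probability $0<\alpha<1$ and a sufficiently large universal constant $C_0$. Set
\[
U=\frac{C_0\,nDB}{\alpha\epsilon},\quad \ell=\ln U,\quad \eta=\frac{\epsilon}{4\Delta},\quad s=\epsilon+\sigma,\quad m=\frac\epsilon s,
\]
\[
T=\Big\lceil\frac{\ell^{24}D^2}{\eta^2m^2}\Big\rceil,\quad \rho=\frac{\eta}{\ell^3},\quad \beta=\frac1{\ell^3\sqrt T},\quad \beta_j=\frac{2^j}{D\sqrt{LT}} .
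\]
Note that $2\eta\le m\le1$. We have not tried to reduce the powers of $\ell$. Let $\pi$ be the gauge of $S$, let $R=U^8$, and define the score function
\[
\varphi(v)=\ln\big(\min\{R,\max\{1,v+4\}\}\big).
\]

\medskip
\noindent\textbf{Level Search with Single Observations (LS-S), at level $\theta$}
\begin{itemize}
\item\textbf{Step 0:} Set $u_1=0$. Let $p_{j,1}$ be uniform on $A_j$ for each $j$. Set $t=1$.
\item\textbf{Step 1:} Let $\bar a_{j,t}$ be the mean of $p_{j,t}$. Draw a fresh Gaussian vector $Z_t$ and set
\[
x_t=u_t+\sum_{j=0}^J\bar a_{j,t},\qquad X_t=x_t+\rho Z_t .
\]
If $X_t\in S$, evaluate it once and set $V_t=(g(X_t,\chi_t)-\theta-\epsilon)/s$. Otherwise make no evaluation and set $V_t=6B(\pi(X_t)-1+\eta)/(\eta s)$. With $G_t=\varphi(V_t)Z_t/\ln R$, update
\[
u_{t+1}=u_t-\beta G_t,\qquad p_{j,t+1}(a)\propto p_{j,t}(a)\,e^{-\beta_j\ip{G_t}a}.
\]
\item\textbf{Step 2:} If $t<T$, increase $t$ by one and go to Step 1. Otherwise return the equally weighted mixture of the distributions $N(x_t,\rho^2I)$, $1\le t\le T$.
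\end{itemize}

Three ingredients of this procedure are borrowed. One-point gradient estimates are standard \cite{FKM}. Lee and Valiant \cite{LeeV} introduced Gaussian smoothing of a logarithm of the objective. Exponential weights on a chain of nets go back to Cesa-Bianchi and Lugosi \cite{CBL}.

\begin{theorem}\label{thm:level}
Suppose that Assumption~\ref{as} holds and $\theta\ge y$. With probability at least $1/2$, the distribution returned by LS-S gives probability at least $m/1000$ to the set $\{x\in S:f(x)<\theta+2\epsilon\}$.
\end{theorem}

\noindent\textbf{Proof:} Given in Appendix~\ref{app:A}.
\medskip

Thus LS-S builds a sampling distribution focused on a target level set, of the kind that QAS-E assumes. The usual analysis of such steps pays for their random error in all $n$ directions. Here we use the fact that a convex set of probability $e^{-D}$ is thin in at most $D$ directions. In the other directions it has room for all of the accumulated error. We therefore compare $x_t$ with a moving point of the target set that carries this error along. Only $D$ directions are charged, and the block $u_t$ has regret $\tilde O(D\sqrt T)$. Each block $A_j$ has regret of the same order, because its radius times $\sqrt{\ln|A_j|}$ is $\tilde O(D)$.

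\section{Quantile Adaptive Search with Single Observations (QAS-S)}

The quantile is unknown, so QAS-S adapts the level $\theta$ by bisection. Let $\epsilon'=\epsilon/5$. In this section LS-S and its parameters, including $U$, $\ell$ and $m$, use $\epsilon'$ in place of $\epsilon$. To \emph{verify} a point means to estimate its value within $\epsilon'/2$, with error probability at most $U^{-10}$. A median of sample means does this with $C\ell/m^2$ replications.

\medskip
\noindent\textbf{Quantile Adaptive Search with Single Observations (QAS-S)}
\begin{itemize}
\item\textbf{Step 0:} Verify the point $\hat x=0$ and let $\theta^+$ be its estimated value. Set $\theta^-=\theta^+-\Delta-\epsilon'$.
\item\textbf{Step 1:} Set $\theta=(\theta^-+\theta^+)/2$. Make $\lceil10\ell\rceil$ independent runs of LS-S at level $\theta$. Draw $\lceil1000/m\rceil$ candidates from each returned distribution, and verify those that lie in $S$. If some candidate has estimated value at most $\theta+3\epsilon'$, make it the new $\hat x$ and set $\theta^+=\theta$. Otherwise set $\theta^-=\theta$.
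\item\textbf{Step 2:} If $\theta^+-\theta^-\le\epsilon'$, return $\hat x$. Otherwise go to Step 1.
\end{itemize}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, QAS-S returns a point $\hat x\in S$ that satisfies $f(\hat x)\le y+\epsilon$ with probability at least $1-\alpha$. The number of evaluations, including replications, is at most
\begin{equation}\label{eq:main}
C\,\ell^{26}\cdot D^2\cdot\frac{\Delta^2}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big).
\end{equation}
\end{theorem}

\noindent\textbf{Proof:} Given in Appendix~\ref{app:B}.
\medskip

If $\sigma>\Delta$, one can treat the mean of $\lceil\sigma^2/\Delta^2\rceil$ replications as one observation, and \eqref{eq:main} still holds.

Unlike \eqref{eq:hase}, the bound \eqref{eq:main} contains no power of $n$ and requires no sampler for level sets. Suppose that $\zeta$ is uniform, $f$ has range at most $B$, and $y=\inf f+\epsilon$. Then one may take $D=O(n\ln(2B/\epsilon))$, and \eqref{eq:main} recovers the quadratic rate of \cite{ODG} up to logarithms. For larger targets it improves on that rate by a factor $(n/D)^2$, again up to logarithms.

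The next theorem shows that the bound is sharp. Part (a) adapts a standard argument \cite{Shamir} to an arbitrary $\zeta$. Parts (b) and (c) transfer the lower bounds of \cite{ODG,RH} and \cite{Zhang} to quantiles.

\begin{theorem}\label{thm:lower}
Let $D$ exceed a universal constant. Suppose that an algorithm uses at most $N$ evaluations, and that whenever Assumption~\ref{as} holds it returns $\hat x$ with $P(f(\hat x)\le y+\epsilon)\ge1-\alpha$.
\begin{enumerate}[(a)]
\item Let $\zeta$ be any log-concave distribution as above with $n\ge D$. If $\Delta=\sigma=1$, $B=1+\operatorname{diam}S$, $\epsilon=1/5$ and $\alpha=1/D$, then $N\ge cD^2/\ln^{10}D$.
\item Let $\zeta$ be uniform on a cube with $n\ge D$. If $\Delta=B=2$, $\sigma=1$, $D^{-1/4}\le\epsilon\le c$ and $\alpha=\epsilon/2$, then $N\ge cD^2/(\epsilon^4\ln^3D)$.
\item Let $\zeta$ be uniform on a ball of dimension $\lfloor D/\ln D\rfloor$, and let $\sigma=0$. There are parameters with $\Delta/\epsilon\le C\sqrt{\ln D}$, $B/\epsilon\le C\sqrt D$ and $\alpha=c$ for which $N\ge cD^2/\ln^3D$.
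\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:} Given in Appendix~\ref{app:B}.
\medskip

Finally, exact convexity is not needed. The objective in the next result may have any number of local minima.

\begin{corollary}\label{cor:multi}
Suppose that the observations are $f(x)+b(x)+\chi$, where $f$ and $\chi$ satisfy Assumption~\ref{as} and $b$ is any measurable function with
\[
|b(x)|\le\omega:=\frac{\epsilon^4}{\Delta^3D\,\ell^{16}} .
\]
Then the conclusions of Theorem~\ref{thm:main} remain valid. In particular, $(f+b)(\hat x)\le y+2\epsilon$ with probability at least $1-\alpha$.
\end{corollary}

\noindent\textbf{Proof:} Given in Appendix~\ref{app:B}.

\section{Discussion and Conclusion}

Reaching the best $\delta$-fraction of a feasible region costs $1/\delta$ evaluations with pure random search, and $\ln(1/\delta)$ iterations with an ideal level set sampler. For convex objectives and noisy function values, the optimal cost at fixed relative accuracy is $\ln^2(1/\delta)$, up to logarithmic factors. The same exponent holds for every convex body of sufficiently large dimension.

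The results also make precise the suggestion of \cite{LZ} that replications are of secondary value. In QAS-S, verification accounts for at most a fraction $O(D^{-2})$ of the bound \eqref{eq:main}. By Theorem~\ref{thm:lower}(c), noise as large as $\Delta$ does not change the worst-case exponent of $D$ at all.

Three limitations remain. First, the dependence on $\epsilon$ is shown to be optimal only when $\sigma$ is comparable to $\Delta$ and $\epsilon/\Delta\gtrsim D^{-1/4}$. We do not determine the cost at higher accuracy. Second, we do not show that the logarithmic dependence on $n$ can be removed. Third, the sets $A_j$ may be exponentially large in $D$, so the general result bounds evaluations and not running time. For the uniform distribution on a box or an ellipsoid one can take $A_j=\{0\}$, and each update is then a single vector addition. An efficient version for general $\zeta$ would be a natural next step.

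\begin{appendices}

\section{Proofs of Theorems for LS-S Analysis}\label{app:A}

\subsection{Two Geometric Lemmas}

We write $\mathrm{KL}$ for relative entropy.

\begin{lemma}\label{lem:eig}
Let $\nu$ be log-concave with $\mathrm{KL}(\nu\|\zeta)\le p$, and let $\tau_1^2,\dots,\tau_n^2$ be the eigenvalues of its covariance. For every set of indices $\mathcal J$,
\[
\Big|\sum_{i\in\mathcal J}\ln\tau_i\Big|\le p+C_1|\mathcal J| .
\]
Consequently, with $C_2=e^{C_1+1}$, at most $p$ of the $\tau_i$ exceed $C_2$, and at most $p$ are below $1/C_2$.
\end{lemma}

\noindent\textbf{Proof:} Let $d=|\mathcal J|$. Let $q$ and $r$ be the densities of the marginals of $\nu$ and $\zeta$ on the span of the corresponding eigenvectors. Both are log-concave, $r$ is isotropic, and $\mathrm{KL}(q\|r)\le p$. Let $h=-\int q\ln q$. By (F2) and the maximum entropy property of the Gaussian,
\[
\Big|h-\sum_{i\in\mathcal J}\ln\tau_i\Big|\le Cd .
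\]
It remains to bound $|h|$. Since $r\le C^d$, the inequality $-h-\int q\ln r\le p$ gives $h\ge-p-Cd$. The same inequality, followed by Jensen's inequality, gives
\[
\tfrac12(h-p)\le\int q\ln\frac{\sqrt r}{q}\le\ln\int\sqrt r .
\]
For any $x_0$ we have $\sqrt{r(x)r(x_0)}\le r((x+x_0)/2)$, so $\int\sqrt r\le2^d/\sqrt{\sup r}$. The entropy of $r$ is at most $\frac d2\ln(2\pi e)$, so $\sup r\ge(2\pi e)^{-d/2}$. Hence $h\le p+Cd$. The last assertion follows by taking $\mathcal J$ to be the set of large, or of small, eigenvalues. \qed

\begin{lemma}\label{lem:net}
Let $p\ge1$ and $M=Cp\ln(2p)$. There is a subset of $\mathcal Z_p$ with at most $e^M$ points that is within distance $C\lambda\sqrt M$ of every point of $\mathcal Z_p$.
\end{lemma}

\noindent\textbf{Proof:} Suppose that $z_1,\dots,z_N\in\mathcal Z_p$, with $N=\lceil e^M\rceil$, have pairwise distances greater than $40C_3\lambda\sqrt M+1$. The constant $C_3$ is fixed below. We will show that each of their open Voronoi cells has $\zeta$-probability at least $e^{-C_4p\ln(2p)}$, with $C_4$ independent of $M$. The cells are disjoint, so this is impossible when $M=2C_4p\ln(2p)$. A maximal separated subset of $\mathcal Z_p$ then has the required properties.

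Fix $i$. Since $z_i\in\operatorname{int}S$, the supremum defining $\mathcal I(z_i)$ is attained. The corresponding exponential tilt $\nu$ of $\zeta$ is log-concave, has mean $z_i$, and satisfies $\mathrm{KL}(\nu\|\zeta)=\mathcal I(z_i)\le p$. Let $X\sim\nu$. The function $\Lambda=\ln(d\nu/d\zeta)$ is affine. Its negative part satisfies $E\Lambda_-(X)=\int\Lambda_-e^{\Lambda}d\zeta\le1$, so $E\Lambda_+(X)\le p+1$.

Let $Q$ be the orthogonal projection onto the span of the covariance eigenvectors of $\nu$ with $\tau>C_2$. Number these eigenvectors $1,\dots,d$. Lemma~\ref{lem:eig} gives
\begin{equation}\label{eq:prod}
d\le p,\qquad \tau_1\cdots\tau_d\le e^{Cp}.
\end{equation}
For $j\ne i$, let $e_j=(z_j-z_i)/|z_j-z_i|$, and define the gauge
\[
\mathcal N(w)=\max_{j\ne i}\ip{(I-Q)w}{e_j}_+ .
\]
By (F1) and the bound on a maximum of Gaussian variables,
\[
E\,\mathcal N(X-z_i)\le C\lambda\,C_2\sqrt{2\ln N}\le C_3\lambda\sqrt M .
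\]
Markov's inequality now shows that the convex set
\[
A=\{x:\ \mathcal N(x-z_i)\le20C_3\lambda\sqrt M,\ \ \Lambda(x)\le20(p+1)\}
\]
has $\nu(A)\ge0.9$.

Let $A'=\{x\in A:|Q(x-z_i)|\le1/10\}$. We claim that
\begin{equation}\label{eq:Aprime}
\nu(A')\ge e^{-Cp\ln(2p)}.
\end{equation}
This is clear if $d=0$. Otherwise, let $q$ be the density of $Q(X-z_i)$ on the event $\{X\in A\}$, so that $\int q=\nu(A)$. It is log-concave by Pr\'ekopa's theorem. The ellipsoid $\mathcal E=\{v:\sum_kv_k^2/\tau_k^2\le20d\}$ contains $Q(X-z_i)$ with probability at least $0.95$. Put $q_0=1/(20\operatorname{vol}\mathcal E)$. The convex set $\{q\ge q_0\}$ contains $Q(X-z_i)$ with probability at least
\[
\int_{\{q\ge q_0\}}q\ \ge\ 0.9-0.05-q_0\operatorname{vol}\mathcal E=0.8 .
\]
Since $\tau_1,\dots,\tau_d\ge1$, (F3) shows that this set contains the ball of radius $1/10$ about the origin in $\R^d$. Therefore
\[
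\nu(A')\ge\frac{10^{-d}}{20\,(20d)^{d/2}\,\tau_1\cdots\tau_d},
\]
and \eqref{eq:Aprime} follows from \eqref{eq:prod}.

On $A'$ we have $d\zeta/d\nu\ge e^{-20(p+1)}$, so $\zeta(A')\ge e^{-C_4p\ln(2p)}$. Moreover, every $x\in A'$ satisfies
\[
\ip{x-z_i}{e_j}\le20C_3\lambda\sqrt M+\tfrac1{10}<\tfrac12|z_j-z_i|\qquad(j\ne i).
\]
Thus $A'$ lies in the open Voronoi cell of $z_i$. \qed

\subsection{Proof of Theorem~\ref{thm:cover}}

Let $F_j$ be the set given by Lemma~\ref{lem:net} for $p=2^j$, and let $z\in\mathcal Z_D$. By \eqref{eq:scale}, $2^jz/D\in\mathcal Z_{2^j}$. Hence we can choose $w_j\in2^{-j}D\,F_j$ with
\[
|w_j-z|\le C\lambda\sqrt{\ln(2D)}\;D\,2^{-j/2}.
\]
Set $a_0=w_0$, $a_j=w_j-w_{j-1}$ for $j\ge1$, and $u=z-w_J$. The required bounds on $|u|$ and on $|a_j|$, $j\ge1$, follow at once.

Isotropic log-concave random variables have exponential tails, so $\ln\int e^{\ip wx}d\zeta\le1$ when $|w|\le c$. This gives $D\ge\mathcal I(z)\ge c|z|-1$, and hence the bound on $|a_0|$.

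Let $A_j$ be the set of all vectors $a_j$ obtained as $z$ varies. Then $|A_0|\le|F_0|$ and $|A_j|\le|F_j||F_{j-1}|$, which proves the theorem. \qed

\subsection{Additional Lemmas}

\begin{lemma}\label{lem:room}
Let $K\subset S$ be convex with $\zeta(K)\ge e^{-p}$, and let $b_K$ be its barycenter under $\zeta$. There is an orthogonal projection $\Pi$, with $\operatorname{rank}(I-\Pi)\le p$, such that every random vector $W\preceq\tau Z$ satisfies
\[
P(\Pi W\notin K-b_K)\le\exp\big(5-c/(\lambda\tau)\big).
\]
If $\zeta(K)\ge3/4$, the same bound holds for $P(W\notin K)$.
\end{lemma}

\noindent\textbf{Proof:} Let $\nu$ be $\zeta$ conditioned on $K$, with covariance $\Sigma$. Then $\mathrm{KL}(\nu\|\zeta)\le p$. Let $\Pi$ project onto the span of the eigenvectors with $\tau_i\ge1/C_2$. Lemma~\ref{lem:eig} gives the bound on the rank.

Let $\|\cdot\|$ be the gauge of $K-b_K$. For $X\sim\nu$ we have $\|X-b_K\|\le1$, so (F1) gives $E\|\Sigma^{1/2}Z\|\le C\lambda$. The matrix $C_2^2\Sigma-\Pi$ is positive semidefinite. By Jensen's inequality, the gauge $\mathcal N(w)=\|\Pi w\|$ therefore satisfies $E\,\mathcal N(Z)\le a$, where $a=CC_2\lambda$.

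For a unit vector $e$,
\[
E\,\mathcal N(Z)\ge E\,\mathcal N(\ip Ze e)\ge\mathcal N(e)/\sqrt{2\pi}.
\]
So $\mathcal N$ is $\sqrt{2\pi}\,a$-Lipschitz, and Gaussian concentration gives $Ee^{\mathcal N(Z)/a}\le e^{1+\pi}\le e^5$. By convexity, $Ee^{\mathcal N(W)/(a\tau)}\le e^5$. Markov's inequality applied to the event $\mathcal N(W)\ge1$ proves the first bound.

If $\zeta(K)\ge3/4$, we can take $p<1$, so $\Pi=I$. Also $|b_K|\le\sqrt{4/3}$ by the Cauchy--Schwarz inequality, and $K\supset\frac1{10}\Ball$ by (F3). Hence $K-b_K\subset13K$, and we apply the first bound to $13W$. \qed

\begin{lemma}\label{lem:order}
Let $G=YZ$, where $0\le Y\le1$ may depend on $Z$. Then $|EG|\le1$ and $G-EG\preceq2Z$.
\end{lemma}

\noindent\textbf{Proof:} The first claim follows from $E|\ip Ze|\le1$ for unit vectors $e$. Let $G'$ be an independent copy of $G$, and let $\kappa$ be an independent random sign. For convex $\Phi$,
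\[
E\Phi(G-EG)\le E\Phi(G-G')=E\Phi(\kappa(G-G'))\le E\Phi(2\kappa YZ)\le E\Phi(2\kappa Z).
\]
The last step holds because $\Phi(tw)+\Phi(-tw)$ is nondecreasing in $t\ge0$. \qed
\medskip

For the rest of this appendix, $\theta\ge y$. Let $K=\{f\le y\}$ and $K_1=\{f\le y+\Delta\}$. We take $C_0$ large, so that $\ell$ exceeds the universal constants that occur and $\ell^{24}\le U$. Then $1/\eta$, $1/m$ and $B/\epsilon$ are at most $U$, while $1/\rho\le U^2$ and $T\le U^8$. Define
\[
v(x)=\begin{cases}(f(x)-\theta-\epsilon)/s,&x\in S,\\[2pt] 6B(\pi(x)-1+\eta)/(\eta s),&x\notin S,\end{cases}
\qquad \psi(v)=E\varphi(v+\chi/s).
\]
The mean score at $x$ is $H(x)=\psi(v(x))$ for $x\in S$, and $H(x)=\varphi(v(x))$ otherwise. Let
\[
\Gamma(x)=E[H(x+\rho Z)Z]/\ln R,\qquad q(x)=P\big(v(x+\rho Z)<m\big).
\]
The conditional mean of $G_t$ given the past is $\Gamma(x_t)$. Outside $S$ we have $v\ge6B/s\ge3$, because $s\le2B$. Thus $q(x)$ is the probability that $x+\rho Z$ lies in $S$ and has value below $\theta+2\epsilon$.

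\begin{lemma}\label{lem:drift}
If $z\in(1-2\eta)K$ and $|x|,|z|\le U^5$, then
\[
\ip{\Gamma(x)}{x-z}\ge\frac{\rho}{\ln R}\Big(\frac m{20}-9q(x)\Big).
\]
\end{lemma}

\noindent\textbf{Proof:} Put $h=U^{-20}$. We first prove a pointwise estimate. Let $w\in(1-\eta)S$ satisfy $f(w)\le\theta+\epsilon$. For any $X\in\R^n$, let $X'=X+h(w-X)$. We claim that
\begin{equation}\label{eq:point}
H(X)-H(X')\ge\begin{cases}hm/10,&m\le v(X)\le R-6,\\ -8h,&v(X)<m.\end{cases}
\end{equation}
Write $v=v(X)$.

Suppose that $X\in S$. Convexity of $f$ gives $v(X')\le(1-h)v$, so
\[
H(X)-H(X')\ge\psi(v)-\psi((1-h)v).
\]
The variance of $\chi/s$ is at most one. Chebyshev's inequality therefore gives $\psi'(t)\ge\frac34(t+6)^{-1}$ for $0\le t\le R-6$. In the first case of \eqref{eq:point}, the difference is then at least $\frac34hv/(v+6)\ge hm/10$. It is nonnegative for $0\le v<m$. For $v<0$ we use $\psi'(t)\le P(\chi/s\ge-t-3)$ on the range $t\le v/2$. This probability is at most $1$, and is at most $(|v|/2-3)^{-2}$ when $|v|\ge8$. In either case the difference is at least $-8h$.

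Suppose next that $X\notin S$. We show that $H(X')\le\varphi((1-h)v)$. If $X'\notin S$, this follows from the convexity of $\pi$ and $\pi(w)\le1-\eta$. If $X'\in S$, then $v(X')\le B/s$. Since $\varphi(t)\le\ln(4+t_+)$, Jensen's inequality gives
\[
H(X')\le\varphi(B/s+1)\le\varphi(3B/s)\le\varphi(v/2).
\]
For $v\le R-6$ it follows that $H(X)-H(X')\ge hv/(v+4)\ge hm/10$. This proves \eqref{eq:point}.

We apply \eqref{eq:point} with $X=x+\rho Z$ and $w=z+\rho Z$. By Lemma~\ref{lem:room}, $\rho Z\in\eta K_1$ except with probability $e^{5-c\ell^2}\le U^{-100}$. In that case
\[
w\in(1-2\eta)K+\eta K_1\subset(1-\eta)S .
\]
Since $0\in K_1$, convexity also gives $f(w)\le y+2\eta\Delta\le\theta+\epsilon$. Next, $\pi(X)\le10|X|$ by (F3), and $|X|\le2U^5$ except with probability $U^{-100}$. On this event $v(X)\le120U^7\le R-6$.

Let $F(x)=EH(x+\rho Z)/\ln R$. Since $0\le H\le\ln R$, taking expectations yields
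\[
F(x)-F(x+h(z-x))\ge\frac h{\ln R}\Big(\frac m{10}-9q(x)\Big)-4U^{-100}.
\]
Differentiating the Gaussian density shows that $\nabla F=\Gamma/\rho$ and that $\nabla^2F$ has operator norm at most $\rho^{-2}$. By Taylor's theorem,
\[
\frac1\rho\ip{\Gamma(x)}{x-z}\ge\frac1{\ln R}\Big(\frac m{10}-9q(x)\Big)-4U^{-80}-\frac{h|x-z|^2}{2\rho^2}.
\]
The last term is at most $2U^{-6}$, whereas $m/(20\ln R)\ge U^{-2}$. The lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:level}}

Let $b_K$ and $\Pi$ be given by Lemma~\ref{lem:room} for $K$, with $p=D$. Since $(1-2\eta)b_K\in\mathcal Z_D$, Theorem~\ref{thm:cover} gives
\[
(1-2\eta)b_K=u^*+\sum_ja_j^*,\qquad a_j^*\in A_j,\quad|u^*|\le L\sqrt D .
\]
Let $\Gamma_t$ be the conditional mean of $G_t$ given the past, and let $\xi_t=G_t-\Gamma_t$. Define
\[
W_t=-\beta\sum_{i<t}\xi_i,\qquad z_t=(1-2\eta)b_K+\Pi W_t,\qquad e_t=u_t-u^*-\Pi W_t .
\]
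Then
\begin{equation}\label{eq:split}
x_t-z_t=e_t+\sum_j(\bar a_{j,t}-a_j^*).
\end{equation}
Let $I_t$ be the indicator of the event $\sum_{i<t}q(x_i)<mT/1000$. It is nonincreasing in $t$ and is determined before iteration $t$. We bound
\[
\mathcal R=E\sum_{t=1}^TI_t\ip{\Gamma_t}{x_t-z_t}
\]
from above and from below.

\medskip\noindent\emph{The block $u_t$.} We have $e_1=-u^*$ and
\begin{equation}\label{eq:erec}
e_{t+1}=e_t-\beta\Gamma_t-\beta(I-\Pi)\xi_t .
\end{equation}
Given the past, $(I-\Pi)\xi_t$ has mean zero and second moment at most $E|(I-\Pi)Z|^2\le D$. Also $|\Gamma_t|\le1$. We expand $|e_{t+1}|^2$, multiply by $I_t$ and sum, obtaining
\[
E\sum_tI_t\ip{\Gamma_t}{e_t}\le\frac{L^2D}{2\beta}+\frac{\beta T(1+D)}2\le C\ell^7D\sqrt T .
\]

\medskip\noindent\emph{The blocks $A_j$.} Let $r_j=LD2^{-j/2}$. The update rule gives
\[
\beta_j\ip{G_t}{\bar a_{j,t}-a_j^*}=\ln\frac{p_{j,t+1}(a_j^*)}{p_{j,t}(a_j^*)}+\ln\sum_ap_{j,t}(a)\,e^{-\beta_j\ip{G_t}{a-\bar a_{j,t}}}.
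\]
By Jensen's inequality and Lemma~\ref{lem:order}, the conditional mean of the last term is at most
\[
8\beta_j^2r_j^2+\ln\sum_ap_{j,t}(a)\,e^{-\beta_j\ip{\Gamma_t}{a-\bar a_{j,t}}}\le9\beta_j^2r_j^2 ,
\]
where the second step is Hoeffding's lemma. After multiplication by $I_t$, the ratio terms telescope to at most $\ln|A_j|$. Hence
\[
E\sum_tI_t\ip{\Gamma_t}{\bar a_{j,t}-a_j^*}\le\frac{L2^j}{\beta_j}+9\beta_jr_j^2T=10L^{3/2}D\sqrt T .
\]
Summing over $j$ and using \eqref{eq:split}, we get
\begin{equation}\label{eq:upper}
\mathcal R\le C\ell^7D\sqrt T .
\end{equation}
For later use, \eqref{eq:split} and \eqref{eq:erec} also give
\begin{equation}\label{eq:dist}
\big(E|x_t-z_t|^2\big)^{1/2}\le8LD+L\sqrt D+\beta T+\beta\sqrt{TD}\le3\sqrt T .
\end{equation}

\medskip\noindent\emph{The lower bound.} We apply Lemma~\ref{lem:order} conditionally to each increment, starting with the last. This gives $W_t\preceq2\beta\sqrt T\,Z=2\ell^{-3}Z$. By Lemma~\ref{lem:room}, $\Pi W_t\in\frac12(K-b_K)$ except with probability $U^{-100}$. Since $Ee^{|W_t|}\le e^{\sqrt n+1}$, we also have $|W_t|\le U$ except with probability $U^{-100}$.

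When both events occur, $z_t\in(1-2\eta)K$, because $\eta\le1/4$. Moreover $|x_t|,|z_t|\le U^5$, because $|u_t|\le\beta T+|W_t|$. So Lemma~\ref{lem:drift} applies. By \eqref{eq:dist} and the Cauchy--Schwarz inequality, the exceptional events contribute at most one in total.

Let $P_0$ be the probability that $\sum_{t\le T}q(x_t)<mT/1000$. Then $E\sum_tI_t\ge P_0T$, while
\[
\sum_tI_t\,q(x_t)\le mT/1000+1\le mT/500 .
\]
Suppose that $P_0>1/2$. Since $\ln R=8\ell$, we obtain
\begin{equation}\label{eq:lower}
\mathcal R\ge\frac{\rho mT}{\ln R}\Big(\frac1{40}-\frac9{500}\Big)-1=0.007\,\frac{\rho mT}{\ln R}-1\ge c\,\ell^8D\sqrt T .
\end{equation}
This contradicts \eqref{eq:upper} when $C_0$ is large. Hence $P_0\le1/2$, which is the assertion of the theorem. \qed

\section{Proofs of Theorems for QAS-S Analysis}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:main}}

There are at most $2\ell$ bisection steps and at most $U^2$ verifications. Consider a step with $\theta\ge y$. By Theorem~\ref{thm:level}, each run produces a candidate with $f<\theta+2\epsilon'$ with probability at least $\frac12(1-e^{-1})>0.3$. All runs fail to do so with probability at most $0.7^{10\ell}\le U^{-3}$.

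Thus, with probability at least $1-2\ell U^{-3}-U^{-8}\ge1-\alpha$, all verifications are accurate and every step with $\theta\ge y$ lowers $\theta^+$. On this event the inequalities
\[
\theta^-\le y,\qquad f(\hat x)\le\theta^++4\epsilon'
\]
are preserved by every step. They hold initially because $f(0)\le y+\Delta$ by (F3). At termination, $f(\hat x)\le y+5\epsilon'=y+\epsilon$.

The runs of LS-S use at most $C\ell^2T$ evaluations. The verifications use at most $C\ell^3/m^3$, which is at most $T/D^2$ because $m\ge2\eta$. Substituting the value of $T$ gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Throughout, $d=\lfloor D/\ln D\rfloor$ and $Q$ is the projection onto the first $d$ coordinates.

\medskip\noindent\emph{Part (a).} Let $a=c\sqrt d/\ln^2d$. For $\vartheta\in\{\pm d^{-1/2}\}^d$, define
\[
f_\vartheta(x)=\frac1{2a}\max\big\{-\ip\vartheta{Qx},\ 2|Qx|-8\sqrt d\big\}.
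\]
Choose $\vartheta$ uniformly at random, use standard Gaussian noise, and let $y=-0.4$. Chebyshev's inequality gives $\zeta(f_\vartheta\le1/2)\ge3/4$. Also $f_\vartheta\le y+B$ on $S$.

We next check the condition $\zeta(f_\vartheta\le y)\ge e^{-D}$. Let $r$ be the density of the marginal of $\zeta$ on $\R^d$, and let $r_0=1/(8\operatorname{vol}(\sqrt{8d}\,\Ball))$. The convex set $A=\{r\ge r_0\}$ has probability at least $3/4$, so it contains $\frac1{10}\Ball$. Jensen's inequality gives $\vartheta\preceq\sqrt{\pi/(2d)}\,Z$. By Lemma~\ref{lem:room} in dimension $d$, we have $2a\vartheta\in A$ with probability at least $1-1/d$, provided $c$ is small. In that case $a\vartheta+\frac1{20}\Ball\subset A$. Since $f_\vartheta(x)\le y$ when $Qx$ is in this ball,
\[
\zeta(f_\vartheta\le y)\ge\tfrac18\big(20\sqrt{8d}\big)^{-d}\ge e^{-D}.
\]

Let $w=Q\hat x$ if $|Q\hat x|\le4\sqrt d$, and let $w=0$ otherwise. With probability at least $1-2/d$, the algorithm attains $f_\vartheta(\hat x)\le-0.2$. This forces $\ip\vartheta w\ge0.4a$. Hence, for large $d$,
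\begin{equation}\label{eq:corr}
E\ip\vartheta w\ge0.3a .
\end{equation}

Let $\vartheta^i$ be $\vartheta$ with coordinate $i$ reversed. Let $k_i(\vartheta)$ be the relative entropy between the laws of the algorithm's history under $\vartheta$ and under $\vartheta^i$. The functions $f_\vartheta$ and $f_{\vartheta^i}$ differ at $x$ by at most $|x_i|/(a\sqrt d)$, and they agree when $|Qx|\ge8\sqrt d$. The chain rule therefore gives
\[
\sum_ik_i(\vartheta)\le32N/a^2 .
\]
Relative entropy dominates squared Hellinger distance, so
\[
|E_\vartheta w_i-E_{\vartheta^i}w_i|\le\sqrt{2(E_\vartheta w_i^2+E_{\vartheta^i}w_i^2)\,k_i(\vartheta)} .
\]
Averaging over $\vartheta$ and applying the Cauchy--Schwarz inequality, we find
\[
E\ip\vartheta w\le\frac1{2\sqrt d}\sqrt{4E|w|^2}\,\sqrt{32N/a^2}\le\frac{23\sqrt N}a .
\]
Together with \eqref{eq:corr}, this gives $N\ge ca^4\ge cD^2/\ln^{10}D$.

\medskip\noindent\emph{Part (b).} We use \cite[Theorem 1(b) and Section 3.1]{ODG}, which extends \cite{RH}. On any convex body of large dimension $d$, expected error at most $\epsilon_1\le c$ requires
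\[
c\min\{d^{5/2}/\epsilon_1^2,\ d^2/\epsilon_1^4\}
\]
evaluations. This holds for convex functions with independent additive noise, where the observations have second moment at most one.

Take such a function on the $d$-dimensional cube and regard it as a function of $Qx$. Then $|f|\le1$. Let $y=\inf f+2\epsilon$. Shrinking the $d$-dimensional cube by the factor $\epsilon/2$ toward an $\epsilon$-optimal point shows that
\[
\zeta(f\le y)\ge(\epsilon/2)^d\ge e^{-D}.
\]
So Assumption~\ref{as} holds, and the algorithm has expected error at most $3\epsilon+2\alpha=4\epsilon$. The cited bound with $\epsilon_1=4\epsilon$ gives the claim.

\medskip\noindent\emph{Part (c).} We use the distributional form of \cite[Theorem 6]{Zhang}. Let $k$ be a suitable constant multiple of $d$. Let $a_1,\dots,a_k$ be independent $N(0,I/d)$ vectors conditioned on $|a_i|\le2$, and let $f(x)=\max_i\ip{a_i}x$ on the unit ball of $\R^d$. Any algorithm with at most $cd^2/\ln d$ exact evaluations has error greater than $c_1/\sqrt d$ with probability at least $c_2$, for universal $c_1,c_2>0$.

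Take $\epsilon=c_1/(2\sqrt d)$, $y=\min f+\epsilon$ and $B=4$. Shrinking the ball toward a minimizer gives $\zeta(f\le y)\ge(\epsilon/4)^d\ge e^{-D}$. A union bound gives $y_{3/4}\le C\sqrt{\ln d/d}$. Except with probability $c_2/3$, Markov's inequality gives
\[
\min f\ge-\Big|\frac1k\sum_ia_i\Big|\ge-\frac C{\sqrt d}.
\]
Assumption~\ref{as} then holds with $\Delta=C\sqrt{\ln d/d}$. With $\alpha=c_2/3$, the algorithm has error greater than $c_1/\sqrt d$ with probability less than $c_2$. Hence $N\ge cd^2/\ln d\ge cD^2/\ln^3D$. \qed

\subsection{Proof of Corollary~\ref{cor:multi}}

The bounds \eqref{eq:upper} and \eqref{eq:dist}, and the bounds on $W_t$, use only that $G_t=Y_tZ_t$ with $0\le Y_t\le1$. They are therefore unchanged.

Since $\varphi$ is $1$-Lipschitz, the new conditional mean satisfies $|\Gamma_t-\Gamma(x_t)|\le\omega/(s\ln R)$. By \eqref{eq:dist}, this lowers the bound \eqref{eq:lower} by at most $3\omega T^{3/2}/(s\ln R)$. Using $m\ge2\eta$ and the definition of $T$, we have $\omega\le\rho ms/(1000\sqrt T)$ when $C_0$ is large. The constant $0.007$ in \eqref{eq:lower} is thus replaced by $0.004$, and Theorem~\ref{thm:level} remains valid.

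Finally, $\omega\le\epsilon'/2$, so each verified value is within $\epsilon'$ of $f$. This is all that the proof of Theorem~\ref{thm:main} requires. \qed

\end{appendices}

\begin{thebibliography}{99}

\bibitem{Belloni} A.~Belloni, T.~Liang, H.~Narayanan, and A.~Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. In \emph{Conference on Learning Theory}, 2015.

\bibitem{BV} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{Journal of the ACM}, 51(4):540--556, 2004.

\bibitem{BK} P.~Bizeul and B.~Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv:2510.20511.

\bibitem{BW} D.~W. Bulger and G.~R. Wood. Hesitant adaptive search for global optimisation. \emph{Mathematical Programming}, 81:89--102, 1998.

\bibitem{CMO} C.~Cartis, E.~Massart, and A.~Otemissov. Global optimization using random embeddings. \emph{Mathematical Programming}, 200, 2023.

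\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. On prediction of individual sequences. \emph{Annals of Statistics}, 27(6):1865--1895, 1999.

\bibitem{EL} R.~Eldan and J.~Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2014.

\bibitem{FKM} A.~Flaxman, A.~Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{Symposium on Discrete Algorithms}, 2005.

\bibitem{Fokkema} H.~Fokkema, D.~van der Hoeven, T.~Lattimore, and J.~J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506.

\bibitem{Ho} Y.~C. Ho, Q.~C. Zhao, and Q.~S. Jia. \emph{Ordinal Optimization: Soft Optimization for Hard Problems}. Springer, 2007.

\bibitem{SOSA} S.~Kiatsupaibul, R.~L. Smith, and Z.~B. Zabinsky. Single observation adaptive search for continuous simulation optimization. \emph{Operations Research}, 66:1713--1727, 2018.

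\bibitem{KL} B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geometric and Functional Analysis}, 35, 2025.

\bibitem{LW} R.~Lata{\l}a and J.~O. Wojtaszczyk. On the infimum convolution inequality. \emph{Studia Mathematica}, 189:147--187, 2008.

\bibitem{LeeV} J.~C.~H. Lee and P.~Valiant. Optimizing star-convex functions. In \emph{Foundations of Computer Science}, 2016.

\bibitem{LZ} D.~D. Linz and Z.~B. Zabinsky. Hesitant adaptive search with estimation and quantile adaptive search for global optimization with noise. arXiv:2203.10709.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30:307--358, 2007.

\bibitem{MMP} S.~Mendelson, E.~Milman, and G.~Paouris. Generalized dual Sudakov minoration via dimension-reduction---a program. \emph{Studia Mathematica}, 244, 2019.

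\bibitem{ODG} M.~Obozov, D.~Dvinskikh, and A.~Gasnikov. Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body. arXiv:2612.49284.

\bibitem{RH} N.~Rajaraman and Y.~Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652.

\bibitem{Shamir} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In \emph{Conference on Learning Theory}, 2013.

\bibitem{Wang} Y.~Wang, S.~Du, S.~Balakrishnan, and A.~Singh. Stochastic zeroth-order optimization in high dimensions. arXiv:1710.10551.

\bibitem{ZS} Z.~B. Zabinsky and R.~L. Smith. Pure adaptive search in global optimization. \emph{Mathematical Programming}, 53:323--338, 1992.

\bibitem{Zhang} H.~Zhang, C.~Zhang, Z.~Qi, and Z.~Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

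\end{thebibliography}

\end{document}
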